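\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\cS}{{\cal S}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cR}{{\cal R}}
\newcommand{\rR}{\mathbb R}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\title{{\bf When can simulation extrapolation recover\\ a distribution function?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The SIMEX estimator of a distribution function adds rescaled copies of the
measurement error to the data and extrapolates the resulting curve. It was
designed for normal errors but is also used with other errors. We ask for which
error distributions the curve determines the target at all.

For ordinary smooth errors with finite moments we give a necessary and
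sufficient condition. When the error density has a single algebraic
singularity, only two things can happen. Either a suitable linear extrapolation
attains the minimax rate of the deconvolution problem, or two smooth
distributions with different targets have exactly the same curve. Laplace and
Gamma errors are of the first kind, and centred Gamma errors are of the second.
The obstruction disappears if pseudo errors are subtracted as well as added.
\end{abstract}

\noindent{\bf Keywords: deconvolution, identifiability, Mellin transform,
minimax rate, SIMEX.}

\section{Introduction}
The proportion of a population lying below a threshold often has to be
estimated from measurements that contain error. A popular tool for such
problems is the simulation extrapolation (SIMEX) method of Cook and Stefanski
(1994). One adds to the data simulated errors multiplied by $\sqrt\tau$,
follows the naive estimator as $\tau\ge0$ grows, and extrapolates this curve
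to $\tau=-1$. Stefanski and Cook (1995) justified the method for normal errors,
and Stefanski and Bay (1996) applied it to distribution functions.

Dattner and Reiser (2013) compared this estimator with one based on Fourier
inversion. They drew the pseudo errors from the true error distribution, which
was normal, Laplace, Gamma or centred Gamma. SIMEX did badly under Gamma errors
and well once the same errors were centred. In their Table~1, for example,
centring reduces the absolute bias at the median from $0.091$ to $0.0045$ under
$50\%$ contamination. A failure of this kind might be due to a poor
extrapolant, or it might be that the simulation step has already lost the
answer. This leads to our question: \emph{for which error distributions does
the SIMEX curve determine the value of the distribution function, and how
accurately can this value then be estimated from it?}

The existing theory does not seem to address this question. Carroll et al.\
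(1996) derive asymptotics for a given parametric extrapolant. Staudenmayer and
Ruppert (2004) and Wang, Sun and Fan (2009) study polynomial extrapolants under
normal errors, and Jochmans and Weidner (2018) analyse a related correction
when the noise vanishes. Koul and Song (2014) adapt SIMEX to parametric models
with Laplace errors. Spicker, Wallace and Yi (2021) handle nonnormal errors by
adding whole copies of the error instead of a rescaled one. The benchmark for
accuracy is the minimax rate, which Fourier estimators attain; see Fan (1991),
Dattner, Goldenshluger and Juditsky (2011) and Dattner and Reiser (2013).
Kaiser (2025) and Mynbaev, Martins-Filho and Brown (2026) give more recent
estimators. We know of no earlier characterization of the errors for which
SIMEX can work, and of no proof that it can attain a polynomial minimax rate in
this problem. Our results are the following.
\begin{enumerate}
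\item We characterize the ordinary smooth errors for which the curve determines
the target. These are also exactly the errors for which some linear
extrapolation is uniformly consistent.
\item For errors with one algebraic singularity we show that whenever the
target is determined, SIMEX can attain the minimax rate. It is never determined
if the singularity is away from the origin.
\item We classify all shifted differences of Gamma variables. The outcome
reverses the numerical ranking above: SIMEX can be made rate optimal under
Gamma errors, but not even consistent under centred Gamma errors.
\item We show that a small change of the simulation step repairs the method,
for ordinary smooth and supersmooth errors alike.
\end{enumerate}

Section 2 contains the general theory and Section 3 treats Gamma and Laplace
errors. Section 4 is a discussion. All proofs are in the appendix.

\section{The estimation method}
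\subsection{The SIMEX curve}
We observe $Y_j=X_j+\epsilon_j$, $j=1,\dots,n$, where the $X_j$ and
$\epsilon_j$ are all independent, $X_j\sim F_X$, and the errors have a known
density with characteristic function $\phi$. The target is $F_X(x_0)$ at a
given point $x_0$. For $\alpha>-1/2$ and $L>0$, let $\cS_\alpha(L)$ be the
class of absolutely continuous $F_X$ whose characteristic functions satisfy
$(2\pi)^{-1}\int|\phi_X(\omega)|^2(1+\omega^2)^\alpha d\omega\le L^2$, and put
\[
\cR(\hat F):=\sup_{F_X\in\cS_\alpha(L)}\{E|\hat F-F_X(x_0)|^2\}^{1/2}.
\]

It is convenient to write $s=\sqrt\tau$. Let $\epsilon^*_{j,b}$ be further
independent copies of the error. The simulation step produces
\[
\hat G(s):=\frac1{nB}\sum_{b=1}^B\sum_{j=1}^n
{\bf 1}(Y_j+s\epsilon^*_{j,b}\le x_0),\qquad s\ge0 .
\]
We call its expectation $G_X(s):=P(Y+s\epsilon^*\le x_0)$, $s\ge0$, the
\emph{SIMEX curve}. A \emph{linear SIMEX estimator} is a finite sum
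\begin{equation}\label{eq:lin}
\hat F=\sum_l w_l\hat G(s_l),\qquad s_l\ge0,\quad w_l\in\rR,\quad\sum_lw_l=1 .
\end{equation}
The nodes, the weights and $B$ are nonrandom, and may depend on $n$, on the
class and on the error distribution. Every least squares polynomial extrapolant
is of this form.

\begin{definition}
The error is \emph{extrapolable} if any two members of $\cS_\alpha(L)$ with the
same SIMEX curve have the same value at $x_0$.
\end{definition}

Suppose that two distributions share a curve but differ at $x_0$. Every
estimator (\ref{eq:lin}) has the same expectation under both, so its risk is at
least half the difference, whatever $n$ is. Also $\sup_s|\hat G-G_X|\to0$ in
probability, because half-planes form a Vapnik--Chervonenkis class. Hence no
extrapolation rule that is continuous in the supremum norm, linear or not, is
consistent at both distributions.

\begin{remark}
Setting $\tau=-1$ formally replaces $\epsilon^*$ by $i\epsilon^*$. This cancels
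the error only if $\phi(\omega)\phi(i\omega)=1$, which is the self-reciprocal
case of van Dantzig's problem (Lukacs 1968). Centred normal errors satisfy this
equation, while Laplace and Gamma errors do not. For this reason we allow any
way of reading the answer off the curve.
\end{remark}

\subsection{Identification and consistency}
\begin{assumption}\label{as:1}
The error has finite moments of all orders, and for some $\beta,c_0,c_1>0$,
\[
c_0(1+|\omega|)^{-\beta}\le|\phi(\omega)|\le c_1(1+|\omega|)^{-\beta},
\qquad\omega\in\rR .
\]
\end{assumption}
Let $r:=\lfloor\beta\rfloor$. For a smooth function $g$ with
$g(\omega)=O(|\omega|^\beta)$ at infinity, let $[g]_j:=g^{(j)}(0)/j!$ and
$Rg(\omega):=g(\omega)-\sum_{j=0}^r[g]_j\omega^j$. Define the Mellin transform
\begin{equation}\label{eq:mellin}
\cM g(z):=\int_0^\infty Rg(\omega)\,\omega^{-z-1}d\omega,\qquad
\beta<\Re z<r+1 .
\end{equation}
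With $\epsilon_\pm:=\max(\pm\epsilon,0)$, the Gamma integral gives
\[
\cM\phi(z)=\Gamma(-z)\{e^{-i\pi z/2}E\epsilon_+^z+e^{i\pi z/2}E\epsilon_-^z\}.
\]
This does not vanish for real $z\in(\beta,r+1)$, since such $z$ are not
integers.

\begin{theorem}\label{th:id}
Let Assumption \ref{as:1} hold, $\alpha>-1/2$ and $L>0$. The following
statements are equivalent.
\begin{enumerate}
\item[(a)] The error is extrapolable.
\item[(b)] There are linear SIMEX estimators $\hat F_n$, with $B=1$, such that
$\cR(\hat F_n)\to0$.
\item[(c)] Both of the following conditions hold:
\begin{enumerate}
\item[(C1)] $\cM(1/\phi)(z)/\cM\phi(z)$ is real for all real $z\in(\beta,r+1)$;
\item[(C2)] if $1\le j\le r$ and $E\epsilon^j=0$, then $[1/\phi]_j=0$.
\end{enumerate}
\end{enumerate}
If they fail, there is $c>0$ with the following property. For every
$\sigma\in(0,1]$, in the model with errors $\sigma\epsilon$ there are
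$F_1,F_2\in\cS_\alpha(L)$ with infinitely differentiable densities, the same
SIMEX curve, and $|F_1(x_0)-F_2(x_0)|\ge c\,\sigma^{\alpha+1/2}$.
\end{theorem}

Thus extrapolability does not depend on $\alpha$, $L$ or $x_0$. Every symmetric
error satisfies (c), because $\phi$ and $1/\phi$ are then real and even.

The reason why asymmetric errors can fail is simple. The increment
$G_X(s)-G_X(0)$ is the probability that the pseudo error moves an observation
down across $x_0$, minus the probability that it moves one up. A change of
$F_Y$ on one side of $x_0$ can therefore be offset, for all $s$ at once, by a
change on the other side. Condition (c) says when all such changes leave
$F_X(x_0)$ untouched.

\subsection{Rates of convergence}
The next assumption describes, in Fourier terms, an error density that is smooth
except for an algebraic singularity at a point $\delta$.
\begin{assumption}\label{as:2}
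For some $\delta\in\rR$, the function $a(\omega):=e^{-i\delta\omega}\phi(\omega)$
satisfies $|a^{(j)}(\omega)|\le C_j(1+|\omega|)^{-\beta-j}$ for all $j$, and
\[
1/a(\omega)=\sum_{l=1}^k b_l\,\omega^{z_l}+O(1),\qquad\omega\to+\infty,
\]
with complex $b_l$ and $\beta=z_1>\dots>z_k>0$.
\end{assumption}
Both assumptions hold for every shifted linear combination of independent Gamma
variables. They also hold for every density whose characteristic function is
rational and has no real zeros.

\begin{theorem}\label{th:rate}
Let Assumptions \ref{as:1}--\ref{as:2} hold.
\begin{enumerate}
\item[(a)] If $\delta\ne0$, the error is not extrapolable.
\item[(b)] If the error is extrapolable, $\beta>1/2$ and $\alpha>1/2$, there
are linear SIMEX estimators with
$\cR(\hat F_n)\le Cn^{-(2\alpha+1)/(4\alpha+4\beta)}$ for all $n$.
\end{enumerate}
\end{theorem}

Dattner et al.\ (2011, Theorem 2.2) proved that no estimator based on
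$Y_1,\dots,Y_n$ has risk of smaller order, provided that $\alpha,\beta>1/2$,
$L$ is large enough, and $\phi,\phi',\phi''$ are $O(|\omega|^{-\beta})$. The
last condition follows from Assumption \ref{as:2}. So there is nothing between
inconsistency and minimax optimality. Moreover, at most one translate of a
given error is extrapolable, although all translates give the same
deconvolution problem. That translate puts the singularity, and not the mean,
at the origin.

\subsection{Supersmooth errors and two-sided simulation}
For errors with analytic densities the obstruction to identification is absent.
\begin{theorem}\label{th:super}
Suppose that the error has finite moments of all orders and that
$0<|\phi(\omega)|\le C\exp(-\gamma|\omega|^\varrho)$ for some $\gamma>0$ and
$\varrho\ge1$. Then the SIMEX curve determines $F_X(x_0)$ among all continuous
distributions. If the error is not symmetric about zero, it determines all of
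$F_X$.
\end{theorem}
The restriction on $\varrho$ is sharp. For $0<\varrho<1$, the tempered stable
error with $\phi(\omega)=\exp\{i\omega+1-(1-i\omega)^\varrho\}$ meets the other
conditions and satisfies $\epsilon\ge1$. Its curve depends on $F_X$ only through
the values on $(-\infty,x_0-1]$.

We now change the simulation step. Call (\ref{eq:lin}) a \emph{two-sided} SIMEX
estimator if negative nodes $s_l$ are allowed, so that the pseudo errors are also
subtracted from the data. We compare it with the inversion estimator of Dattner
et al.\ (2011),
\[
\hat F_\lambda:=\frac12-\frac1{\pi n}\sum_{j=1}^n\int_0^\lambda
\Im\Big\{\frac{e^{i\omega(Y_j-x_0)}}{\phi(\omega)}\Big\}\frac{d\omega}\omega .
\]
\begin{theorem}\label{th:two}
Suppose that $\phi$ has no zeros and $E|\epsilon|^\xi<\infty$ for some
$\xi>1/2$. For all $\lambda,\eta>0$ there is a two-sided SIMEX estimator
$\hat F$ such that
$E|\hat F-\hat F_\lambda|^2\le\eta(1+\|f_Y\|_\infty)$ for all $n$ and $F_X$.
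If the error is symmetric, negative nodes are not needed.
\end{theorem}
Hence the rates known for $\hat F_\lambda$ carry over to two-sided SIMEX on
every class where the density $f_Y$ of $Y$ is uniformly bounded.

\section{Gamma and Laplace errors}
\subsection{Classification}
The following family contains all the nonnormal errors simulated by Dattner and
Reiser (2013).
\begin{theorem}\label{th:gamma}
Let $\epsilon=\delta+\theta_1Z_1-\theta_2Z_2$, where $\theta_1,\theta_2>0$ and
$Z_1,Z_2$ are independent standard Gamma variables with shapes $k_1>0$ and
$k_2\ge0$ (with $Z_2=0$ if $k_2=0$). The error is extrapolable if and only if
$\delta=0$ and one of the following holds:
\begin{enumerate}
\item[(i)] $k_2=0$;
\item[(ii)] $k_1=k_2$ and $\theta_1=\theta_2$;
\item[(iii)] $k_1$ and $k_2$ are integers and (C2) holds.
\end{enumerate}
\end{theorem}
In case (iii), condition (C2) excludes at most finitely many values of
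$\theta_1/\theta_2$, because $E\epsilon^j$ is a nonzero homogeneous polynomial
in $(\theta_1,\theta_2)$.

For the centred Gamma error of Dattner and Reiser the failure can be total.
\begin{proposition}\label{pr:gap}
Let $\epsilon=\theta(Z-2)$, where $Z$ is standard Gamma with shape two. For
every $\eta>0$ there are two distributions with bounded continuous densities
and the same SIMEX curve such that $F_1(x_0)>1-\eta$ and $F_2(x_0)<\eta$.
\end{proposition}

\subsection{An explicit extrapolant}
Put $\rho_j:=[1/\phi]_j/[\phi]_j$, with $\rho_j:=0$ if $[\phi]_j=0$. Both Taylor
coefficients lie in $i^j\rR$, so $\rho_j$ is real. It does not depend on the
scale of the error. Interpolate $\hat G$ at the nodes $s_l=l/\lambda$,
$l=0,\dots,M-1$, by a polynomial $\sum_{j<M}\hat\gamma_js^j$, and set
\[
\hat F^{\rm pol}_\lambda:=\sum_{j<M}\rho_j\hat\gamma_j .
\]
For Laplace errors this is $\hat\gamma_0-\hat\gamma_2$. For Gamma errors with
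shape two it is $\hat\gamma_0-\hat\gamma_1+\hat\gamma_2/3$. These are the
classical differential inversion formulas for the two errors, expressed through
the curve.

\begin{proposition}\label{pr:pol}
Let Assumption \ref{as:1} hold, $\alpha>1/2$ and $M>\alpha+\beta+1/2$. Suppose
that $E\epsilon^j=0$ implies $[1/\phi]_j=0$ for all $j<M$. Then the following
bounds hold for every $B\ge1$.
\begin{enumerate}
\item[(a)] If $1/\phi$ is a polynomial and $\lambda=n^{1/(2\alpha+2\beta)}$, then
$\cR(\hat F^{\rm pol}_\lambda)\le Cn^{-(2\alpha+1)/(4\alpha+4\beta)}$.
\item[(b)] In the model with errors $\sigma\epsilon$, $0<\sigma\le1$, we have
$\cR(\hat F^{\rm pol}_1)\le C(n^{-1/2}+\sigma^{\alpha+1/2})$.
\end{enumerate}
\end{proposition}

By (a), a fixed number of nodes and a single set of pseudo errors give the
minimax rate for Laplace errors and for Gamma errors of integer shape. In the
Gamma case the curve contains a term in $\sqrt\tau$, which the usual quadratic
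in $\tau$ omits. The large bias observed there is thus a defect of the
extrapolant only.

Part (b) applies to centred Gamma errors, for which $[\phi]_1=[1/\phi]_1=0$ and
$E\epsilon^j>0$ for $j\ge2$. Together with Theorem \ref{th:id}, it shows that
the best risk of a linear SIMEX estimator levels off, as $n\to\infty$, at the
exact order $\sigma^{\alpha+1/2}$. This floor is low for smooth targets and
moderate noise, which is in line with the good numerical results reported for
these errors.

\section{Discussion}
For nonnormal errors, the existence of a correct SIMEX extrapolant is a real
restriction on the error distribution. For ordinary smooth errors it is
described by (C1) and (C2). A zero mean is neither necessary nor sufficient,
and centring a skewed error can destroy the property. For centred Gamma errors
there are two remedies. One can shift the data and simulate from the uncentred
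distribution, or one can use two-sided simulation.

Some limits of the results should be noted. Outside Proposition \ref{pr:pol},
the weights come from density arguments, which do not bound the nodes or, in
Theorems \ref{th:rate} and \ref{th:two}, the value of $B$. The negative results
concern the curve at the single point $x_0$, as in the usual procedure. They
cover linear rules and continuous rules, but not procedures that recover
information from the individual jumps of $\hat G$. Finally, we do not know
whether Theorem \ref{th:rate}(b) holds for asymmetric errors without
Assumption \ref{as:2}.

\appendix
\section{Appendix}
The classes are translation invariant, so we take $x_0=0$. We use the inversion
formula of Gil-Pelaez (1951): at continuity points,
$F_X(x)=\frac12-\frac1\pi\int_0^\infty\Im\{e^{-i\omega x}\phi_X(\omega)\}
\omega^{-1}d\omega$. Let $Tu(x):=Eu(x+\epsilon)$. For two distributions
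$F_1,F_2$ with curves $G_1,G_2$ we have
\begin{equation}\label{eq:diff}
G_1(s)-G_2(s)=E(Td)(s\epsilon^*),\qquad d(x):=F_1(-x)-F_2(-x).
\end{equation}

\subsection{Proof of Theorem \ref{th:id}}
\subsubsection{A Mellin representation}
Fix $0<\kappa<\min\{1,\beta,\alpha+1/2,r+1-\beta\}$ and let
$I:=(\beta,\beta+\kappa)$. Let $H$ be the real Hilbert space of functions with
$\psi(-\omega)=\overline{\psi(\omega)}$ and
$\|\psi\|_H^2:=\int|\psi|^2|\omega|^{2\kappa-1}d\omega<\infty$. Since
$|\phi_X|\le1$ and $2\kappa-1<2\alpha$, the characteristic functions of
$\cS_\alpha(L)$ form a bounded subset of $H$. For $\psi\in H$ put
$\nu(\omega):=i\psi(\omega)\phi(\omega)/(2\pi\omega)$. By the Cauchy--Schwarz
inequality,
\begin{equation}\label{eq:nu}
\int|\nu(\omega)||\omega|^zd\omega\le C_z\|\psi\|_H,\qquad\kappa<z<\beta+\kappa .
\end{equation}
For $g\in\{\phi,1/\phi\}$, $1\le j\le r$ and $z\in I$ define
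\[
\Lambda_g(s):=\int\{g(s\omega)-1\}\nu(\omega)d\omega,\quad
n_j:=\int\omega^j\nu(\omega)d\omega,\quad
N(z):=\int_0^\infty\omega^z\nu(\omega)d\omega .
\]
We have $|Rg(t)|\le C\min(|t|^{r+1},|t|^\beta)$. So by (\ref{eq:nu}), each
$\Lambda_g(s)$ is a bounded real linear functional of $\psi$. For $\psi=\phi_X$
the inversion formula gives
\begin{gather}
F_Y(-x)-F_Y(0)=\int(e^{i\omega x}-1)\nu(\omega)d\omega,\label{eq:FY}\\
G_X(s)-G_X(0)=\Lambda_\phi(s),\qquad F_X(0)-G_X(0)=\Lambda_{1/\phi}(1).
\label{eq:rep}
\end{gather}

\begin{lemma}\label{le:null}
Let $\psi\in H$ and $g\in\{\phi,1/\phi\}$. Then $\Lambda_g(s)=0$ for all $s>0$
if and only if $[g]_jn_j=0$ for $1\le j\le r$ and $\Re\{\cM g(z)N(z)\}=0$ for
all $z\in I$.
\end{lemma}
\begin{proof}
Write $\Lambda_g(s)=\sum_{j=1}^r[g]_jn_js^j+Q(s)$, where
$Q(s):=\int Rg(s\omega)\nu(\omega)d\omega$. The function $Q$ is continuous and
is $O(s^z)$ for each $z\in I$, hence $o(s^r)$ as $s\to0$. So $\Lambda_g$
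vanishes identically if and only if the polynomial and $Q$ both do. By Fubini's
theorem and the Hermitian symmetry of $Rg$ and $\nu$,
\[
\int_0^\infty Q(s)s^{-z-1}ds=2\Re\{\cM g(z)N(z)\},\qquad z\in I .
\]
The uniqueness theorem for Mellin transforms completes the proof.
\end{proof}

\subsubsection{Sufficiency}
Assume (c), and let $\psi\in H$ satisfy $\Lambda_\phi\equiv0$. By Lemma
\ref{le:null}, $[\phi]_jn_j=0$ and $\Re\{N\cM\phi\}=0$. Now (C2) gives
$[1/\phi]_jn_j=0$, and (C1) gives $\Re\{N\cM(1/\phi)\}=0$. By the lemma again,
$\Lambda_{1/\phi}(1)=0$.

The functional $\Lambda_{1/\phi}(1)$ thus vanishes on the common kernel of the
functionals $\Lambda_\phi(s)$. Since $H$ is a Hilbert space, it is a norm limit
of finite real combinations $\sum w_l\Lambda_\phi(s_l)$. By (\ref{eq:rep}), the
estimators $\hat G(0)+\sum w_l\{\hat G(s_l)-\hat G(0)\}$ have arbitrarily small
bias, uniformly over $\cS_\alpha(L)$. Their variance is at most
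$(1+\sum|w_l|)^2/n$. Improving the approximation slowly enough with $n$ gives
(b). We saw in Section 2.1 that (b) implies (a).

\subsubsection{Necessity}
1$^0$. We construct functions that the curve cannot see. Let $h$ be a smooth,
compactly supported function on $[0,\infty)$ of one of two types:
\begin{enumerate}
\item[(I)] $h\ge0$, $h\not\equiv0$, and $h=0$ near the origin;
\item[(II)] $h(t)=t^j$ near the origin, where $1\le j\le r$ and $E\epsilon^j=0$.
\end{enumerate}
Define
\begin{equation}\label{eq:v}
v(x):=Eh(x\epsilon_-)\quad(x\ge0),\qquad v(x):=-Eh(-x\epsilon_+)\quad(x\le0).
\end{equation}
The one-sided derivatives of order $l\ge1$ at zero are
$h^{(l)}(0)E\epsilon_-^l$ and $(-1)^{l+1}h^{(l)}(0)E\epsilon_+^l$. They agree,
because in case (II) the index $j$ is odd and $E\epsilon_-^j=E\epsilon_+^j>0$.
So $v$ is smooth and not identically zero, and in case (II) $v^{(j)}(0)\ne0$.
Further, $v(0)=v(\pm\infty)=0$ and
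$\|v^{(l)}\|_1\le\|h^{(l)}\|_1E|\epsilon|^{l-1}$ for $l\ge1$. Since $\epsilon$
and $\epsilon^*$ are exchangeable,
\begin{equation}\label{eq:null}
Ev(s\epsilon^*)=Eh(s\epsilon^*_+\epsilon_-)-Eh(s\epsilon^*_-\epsilon_+)=0,
\qquad s\ge0 .
\end{equation}
Every dilate $v(u\,\cdot)$, $u>0$, is again smooth, has integrable derivatives,
vanishes at $0$ and $\pm\infty$, and satisfies (\ref{eq:null}).

2$^0$. We turn $v$ into a pair of distributions. For a large integer $m$, the
function $(1+\omega^2)^{-m}/\phi(\omega)$ and its derivative are square
integrable. It therefore equals $\int e^{i\omega y}k(y)dy$ for a real
$k\in L^1$. Put
\[
d(x):=\int k(y)\{(1-\partial^2)^mv\}(x+y)\,dy .
\]
Then $d(\pm\infty)=0$ and all derivatives of $d$ are integrable. Taking Fourier
transforms of the first derivatives shows that $Td=v$. Let
$\bar d:=(|d'|+|d''|)*\chi$, where $\chi\ge{\bf 1}_{[-1,1]}$ is smooth with
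compact support. Then $\bar d\ge|d'|$, so
\[
f_1(x):=\frac{(\bar d-d')(-x)}{\int\bar d},\qquad
f_2(x):=\frac{(\bar d+d')(-x)}{\int\bar d}
\]
are probability densities. All their derivatives are integrable, and
$F_1(-x)-F_2(-x)=2d(x)/\int\bar d$. By (\ref{eq:diff}) and (\ref{eq:null}) they
have the same curve.

Let $F_0\in\cS_\alpha(L/2)$ be a normal distribution with large variance. For
$\sigma\le1$, the Sobolev norm of the density of $F_i(\cdot/\sigma)$ is
$O(\sigma^{-\alpha-1/2})$. Hence, for small $c>0$, the two mixtures
\begin{equation}\label{eq:mix}
(1-t)F_0+tF_i(\cdot/\sigma),\qquad t=c\,\sigma^{\alpha+1/2},\quad i=1,2,
\end{equation}
belong to $\cS_\alpha(L)$. They have the same curve under errors
$\sigma\epsilon$, and their values at zero differ by $t\{F_1(0)-F_2(0)\}$.

3$^0$. Suppose that $F_1(0)=F_2(0)$ for every pair obtained in this way from a
function (\ref{eq:v}) or one of its dilates. We show that (c) holds. In view of
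(\ref{eq:mix}), this proves both that (a) implies (c) and the last assertion of
the theorem.

Take the pair built from $v$, and let $\psi$ be the difference of its
characteristic functions. By (\ref{eq:FY}),
$\int(e^{i\omega x}-1)\nu(\omega)d\omega$ is a positive multiple of $v(x)$.
Replacing $v$ by $v(u\,\cdot)$ therefore replaces $\nu$ by a positive multiple
of $\nu(\cdot/u)$. So (\ref{eq:rep}) gives $\Lambda_{1/\phi}(u)=0$ for all
$u>0$, and it also gives $\Lambda_\phi\equiv0$.

For $h$ of type (I), Lemma \ref{le:null} shows that $N\cM\phi$ and
$N\cM(1/\phi)$ are purely imaginary on $I$. The zeros of $N$ are isolated, since
$\nu\not\equiv0$. So the ratio in (C1) is real on $I$, and by analyticity on all
of $(\beta,r+1)$. For $h$ of type (II), $n_j$ is a nonzero multiple of
$v^{(j)}(0)\ne0$, and the lemma gives $[1/\phi]_j=0$. This is (C2). \qed

\subsection{Proof of Theorem \ref{th:rate}}
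\subsubsection{A singularity away from the origin}
Fix $x\in(\beta,r+1)$. Let $g(\omega)=e^{ip\omega}a_0(\omega)$, where $p\ne0$,
$m\le\beta$, $|a_0(\omega)|\asymp(1+\omega)^m$ and
$|a_0^{(j)}(\omega)|\le C_j(1+\omega)^{m-j}$ for $\omega\ge0$. We claim that for
every $q$,
\begin{equation}\label{eq:sp}
\begin{aligned}
|\cM g(x+it)|&\asymp|t|^{m-x-1/2}&&\text{as }t/p\to+\infty,\\
|\cM g(x+it)|&=O(|t|^{-q})&&\text{as }t/p\to-\infty .
\end{aligned}
\end{equation}
Using smooth cutoffs in $\omega$ and in $p\omega/t$, write $g=g_1+g_2+g_3$ on
$[0,\infty)$. Here $g_1$ is supported in $[0,2]$, $g_2$ in
$\{\omega\ge1,\ |p\omega/t-1|\ge1/4\}$, and $g_3$ in $\{|p\omega/t-1|\le1/2\}$.
For $q>r$ and $z=x+it$, integration by parts gives
\[
\cM g_1(z)=\frac1{z(z-1)\cdots(z-q+1)}\int_0^2g_1^{(q)}(\omega)\,
\omega^{q-z-1}d\omega=O(|t|^{-q}).
\]
The other two pieces give oscillatory integrals with phase
$p\omega-t\ln\omega$. On the support of $g_2$ we have
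$|p\omega-t|\ge c(\omega+|t|)$. Each integration by parts with the operator
$(p\omega-t)^{-1}\omega\,\partial_\omega$ then gains a factor
$(\omega+|t|)^{-1}$, so $\cM g_2(z)=O(|t|^{-q})$.

The piece $g_3$ is absent if $t/p<0$. If $t/p>0$, substitute $\omega=tu/p$. Up
to a constant the phase becomes $t(u-\ln u)$, which has a single nondegenerate
critical point at $u=1$. The functions $|t|^{-m}a_0(tu/p)$ have uniformly
bounded derivatives on $[1/2,3/2]$. The stationary phase formula (H\"ormander
1983, Theorem 7.7.5) gives
\[
|\cM g_3(z)|=(2\pi/|t|)^{1/2}(t/p)^{-x}\{|a_0(t/p)|+O(|t|^{m-1})\},
\]
which proves (\ref{eq:sp}).

If (C1) holds, the reflection principle implies
\[
|\cM\phi(z)\,\cM(1/\phi)(\bar z)|=|\cM\phi(\bar z)\,\cM(1/\phi)(z)| .
\]
Let $\delta\ne0$, $z=x+it$ and $t/\delta\to+\infty$. Apply (\ref{eq:sp}) to
$\phi$ with $(p,m)=(\delta,-\beta)$, and to $1/\phi$ with
$(p,m)=(-\delta,\beta)$. The left side is of exact order $|t|^{-2x-1}$, while
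the right side decays faster than any power. This contradiction proves (a).

\subsubsection{Estimators that SIMEX can reproduce}
Put $\|p\|_*^2:=\int_0^\infty|p(\omega)|^2\omega^{-2}d\omega$. The next lemma is
a version, with real coefficients, of the $L^2$ approximation theorem of Wiener
(1932).
\begin{lemma}\label{le:wiener}
Let $p,q$ be bounded complex functions on $(0,\infty)$ that are $O(\omega^\xi)$
at zero, where $\xi>1/2$, and let $\|q\|_*>0$. Put
$\tilde p(z):=\int_0^\infty p(\omega)\omega^{-z-1}d\omega$ for $0<\Re z<\xi$,
and define $\tilde q$ likewise. If the meromorphic function
$\tilde p/\tilde q$ is real on $(0,\xi)$, then $p$ is a $\|\cdot\|_*$-limit of
finite real combinations of the functions $q(s\,\cdot)$, $s>0$.
\end{lemma}
\begin{proof}
Let $W(t):=(\tilde p/\tilde q)(1/2+it)$. By reflection,
$W(-t)=\overline{W(t)}$. By Plancherel's theorem, the symmetric measure
$\mu(dt):=\{|\tilde q(1/2+it)|^2+|\tilde q(1/2-it)|^2\}dt$ is finite and
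$W\in L^2(\mu)$. The sums $P(t)=\sum w_ls_l^{1/2+it}$ with complex $w_l$ are
dense in $L^2(\mu)$, by the uniqueness theorem for Fourier transforms of finite
measures. Replacing $P(t)$ by $\{P(t)+\overline{P(-t)}\}/2$ makes the $w_l$ real
and does not increase the distance to $W$. Finally, by Plancherel's theorem,
$2\pi\|p-\sum w_lq(s_l\,\cdot)\|_*^2\le\int|W-P|^2d\mu$.
\end{proof}

For a function $K$ with $\|K-1\|_*<\infty$, let
$\hat F[K]:=n^{-1}\sum_jg_K(Y_j)$, where
\[
g_K(y):={\bf 1}(y\le0)-\frac1\pi\int_0^\infty
\Im\{e^{i\omega y}(K(\omega)-1)\}\frac{d\omega}\omega
\]
and the integral converges in $L^2$. By the theorems of Plancherel and Parseval,
whenever $f_Y$ is bounded,
\begin{align}
E|\hat F[K]-\hat F[K']|^2&\le\|f_Y\|_\infty\|K-K'\|_*^2,\label{eq:close}\\
{\rm var}\,\hat F[K]&\le2n^{-1}\{1+\|f_Y\|_\infty\|K-1\|_*^2\},\label{eq:var}\\
|E\hat F[K]-F_X(0)|&\le\frac1\pi\int_0^\infty|\phi_X|\,|K\phi-1|\,
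\frac{d\omega}\omega ,\label{eq:bias}
\end{align}
the last bound being for $F_X\in\cS_\alpha(L)$.

By the inversion formula, the conditional mean of (\ref{eq:lin}) given the data
is $\hat F[K_w]$, where $K_w(\omega):=\sum w_l\phi(s_l\omega)$. Its conditional
variance is at most $(\sum|w_l|)^2/(nB)$. Suppose now that $K-1$ is a
$\|\cdot\|_*$-limit of real combinations of the functions $\phi(s\,\cdot)-1$.
Add a node at zero to make the weights sum to one, and take $B$ large. By
(\ref{eq:close}), for every $\eta>0$ we obtain an estimator (\ref{eq:lin}) with
\begin{equation}\label{eq:approx}
E|\hat F-\hat F[K]|^2\le\eta(1+\|f_Y\|_\infty).
\end{equation}

\subsubsection{Construction of the multiplier}
Let the error be extrapolable. Then $\delta=0$, so $a=\phi$. A sharp cutoff of
$1/\phi$ would in general destroy property (C1). Instead we remove the growing
terms of $1/\phi$ by Richardson extrapolation, which preserves it.

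Fix an integer $M>\alpha+\beta+1/2$. Distinct powers of $s$ are linearly
independent. So for each $l$ there are finitely many real $c_{lm}$ and
$u_{lm}>0$ with
\[
\sum_mc_{lm}u_{lm}^z={\bf 1}(z=z_l),\qquad
z\in\{z_1,\dots,z_k\}\cup\{0,\dots,M-1\}.
\]
Let $\rho_z$ be as in Section 3.2 for integer $z$, and $\rho_z:=0$ otherwise.
Set
\[
U_l(\omega):=\sum_mc_{lm}\Big\{\frac1{\phi(u_{lm}\omega)}
-\rho_{z_l}\phi(u_{lm}\omega)\Big\}.
\]
For $j<M$ we have $[U_l]_j=([1/\phi]_j-\rho_j[\phi]_j){\bf 1}(j=z_l)$, which is
zero by (C2). Hence $U_l(\omega)=O(\omega^M)$ on $[0,1]$. By Assumption
\ref{as:2}, $U_l(\omega)=b_l\omega^{z_l}+O(1)$ on $[1,\infty)$. For
$\lambda\ge1$ define
\[
K(\omega):=\frac1{\phi(\omega)}-\sum_{l=1}^k\lambda^{z_l}U_l(\omega/\lambda).
\]
Then, with $C$ independent of $\lambda$,
\begin{equation}\label{eq:K}
|K-1/\phi|\le C\lambda^\beta(\omega/\lambda)^M\ \text{ on }[0,\lambda],\qquad
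|K|\le C\lambda^\beta\ \text{ on }[\lambda,\infty).
\end{equation}

The function $K$ is a real combination of dilates of $\phi$ and $1/\phi$, and
dilation by $u$ multiplies $\cM g(z)$ by $u^z$. So (C1) shows that
$\cM K/\cM\phi$ is real on $(\beta,r+1)$. For a bounded smooth $g$, we can
rewrite (\ref{eq:mellin}) as
\[
\cM g(z)=\int_0^1Rg(\omega)\,\omega^{-z-1}d\omega
+\int_1^\infty g(\omega)\,\omega^{-z-1}d\omega+\sum_{j=0}^r\frac{[g]_j}{j-z}.
\]
This is meromorphic in $0<\Re z<r+1$, and for $0<\Re z<1$ it equals
$\int_0^\infty\{g(\omega)-g(0)\}\omega^{-z-1}d\omega$. Both $K$ and $\phi$ are
bounded, so the continued ratio $\cM K/\cM\phi$ is real on $(0,1)$ as well.
Lemma \ref{le:wiener} therefore applies with $p=K-1$, $q=\phi-1$ and $\xi=1$.
This gives (\ref{eq:approx}), which we use with $\eta=1/n$.

\subsubsection{Bounding the bias and the variance}
By (\ref{eq:K}) and Assumption \ref{as:1},
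$|K\phi-1|\le C\min(1,\omega/\lambda)^{M-\beta}$. Since $M-\beta>\alpha+1/2$,
(\ref{eq:bias}) and the Cauchy--Schwarz inequality bound the bias by
\begin{equation}\label{eq:bias2}
CL\Big\{\int_0^\infty\min(1,\omega/\lambda)^{2(M-\beta)}
\omega^{-2\alpha-2}d\omega\Big\}^{1/2}\le C'L\lambda^{-\alpha-1/2}.
\end{equation}
Next, $|K-1|$ is at most $C\omega$ on $[0,1]$, $C\omega^\beta$ on $[1,\lambda]$
and $C\lambda^\beta$ on $[\lambda,\infty)$. Hence
$\|K-1\|_*^2\le C\lambda^{2\beta-1}$. For $\alpha>1/2$ we have
$\|f_Y\|_\infty\le\|f_X\|_\infty\le CL$, so by (\ref{eq:var}) the variance is at
most $C\lambda^{2\beta-1}/n$. Taking $\lambda=n^{1/(2\alpha+2\beta)}$ proves
(b). \qed

\subsection{Proof of Theorem \ref{th:super}}
Let $F_1,F_2$ be continuous with the same curve, and let $v=Td$, with $d$ as in
(\ref{eq:diff}). The Fourier transform of $v'$ is bounded by $2|\phi|$, so $v$
is real analytic and all its derivatives are bounded. Differentiating
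$Ev(s\epsilon)=0$ at $s=0$ gives $v^{(j)}(0)E\epsilon^j=0$ for all $j\ge0$. Even
moments are positive, so $v$ is odd.

The operator $T$ is injective on continuous functions of bounded variation that
vanish at infinity, because $\phi$ has no zeros. If the error is symmetric, $T$
commutes with reflection. Then $d$ is odd and $d(0)=0$. Otherwise, integrating
$Ev(s\epsilon)=0$ against $s^{-z-1}$ gives
\[
(E\epsilon_+^z-E\epsilon_-^z)\int_0^\infty v(s)s^{-z-1}ds=0,\qquad0<\Re z<1 .
\]
The first factor is analytic and not identically zero. Hence $v=0$, and so
$d=0$. \qed

\subsection{Proof of Theorem \ref{th:two}}
We may assume $\xi\le1$, so that $\phi(\omega)-1=O(|\omega|^\xi)$. We have
$\hat F_\lambda=\hat F[K]$ almost surely for $K={\bf 1}_{[0,\lambda]}/\phi$.
Apply Lemma \ref{le:wiener} to the real pair $(p,q)=(\Re K-1,\Re\phi-1)$. If the
error is symmetric, then $K$ and $\phi$ are real and (\ref{eq:approx}) follows.
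Otherwise $\Im\phi\not\equiv0$, and we also apply the lemma to
$(\Im K,\Im\phi)$. Since
\[
2\Re\phi(s\omega)=\phi(s\omega)+\phi(-s\omega),\qquad
2i\Im\phi(s\omega)=\phi(s\omega)-\phi(-s\omega),
\]
the function $K-1$ is a limit of real combinations of $\phi(s\,\cdot)-1$,
$s\in\rR$. The derivation of (\ref{eq:approx}) did not use the sign of the
nodes. \qed

\subsection{Proof of Theorem \ref{th:gamma}}
Assumptions \ref{as:1}--\ref{as:2} hold with $\beta=k_1+k_2$. By Theorem
\ref{th:rate}(a) we may take $\delta=0$. For $g\in\{\phi,1/\phi\}$ we have
\[
g(-i\zeta)=(1-\theta_1\zeta)^{-p_1}(1+\theta_2\zeta)^{-p_2},\qquad
(p_1,p_2)=\pm(k_1,k_2).
\]
For small $\eta>0$, define functions analytic in $\Re z>\beta$ by
\[
J_\pm g(z):=\frac1{2\pi i}\int_{\Re\zeta=\eta}g(\mp i\zeta)\,\zeta^{-z-1}d\zeta .
\]
Polynomials of degree at most $r$ contribute nothing to this integral, as one
sees by closing the contour to the right. Replacing $g$ by $Rg$ and letting
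$\eta\to0$, we get
$J_\pm g(z)=\pi^{-1}\Re\{e^{\mp i\pi(z+1)/2}\cM g(z)\}$ for $z\in(\beta,r+1)$.
As $z$ is not an integer, these are two independent real coordinates of
$\cM g(z)$. By analyticity, (C1) is therefore equivalent to
\begin{equation}\label{eq:det}
J_+\phi(z)\,J_-(1/\phi)(z)=J_-\phi(z)\,J_+(1/\phi)(z),\qquad z>\beta .
\end{equation}

If $p_1\in\{0,-1,\dots\}$, closing the contour gives $J_+g\equiv0$. Otherwise,
wrap the contour around the cut $[1/\theta_1,\infty)$ and substitute
$\theta_1\zeta=1+u/z$. Hankel's formula for $1/\Gamma$ gives, as in Flajolet and
Odlyzko (1990),
\[
J_+g(z)\sim\frac{\theta_1^zz^{p_1-1}}{\Gamma(p_1)}
\Big(1+\frac{\theta_2}{\theta_1}\Big)^{-p_2},\qquad z\to+\infty .
\]
The same statements hold for $J_-g$ with the indices exchanged.

If $k_2=0$, both sides of (\ref{eq:det}) vanish, and (C2) holds because all
moments are positive. Now let $k_2>0$. If both shapes are integers, both sides
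vanish and only (C2) remains. If exactly one is an integer, exactly one side
vanishes identically, so (C1) fails. If neither is an integer, comparing powers
of $z$ in (\ref{eq:det}) forces $k_1=k_2$. The ratio of the two sides then tends
to $(\theta_1/\theta_2)^{2k_1}$, which forces $\theta_1=\theta_2$. In that case
the error is symmetric, and hence extrapolable. \qed

\subsection{Proof of Proposition \ref{pr:gap}}
By scaling we take $\theta=1$. The error density is $f(u)=(u+2)_+e^{-u-2}$, and
the solution of $Td=v$ is $d(x)=(v-2v'+v'')(x+2)$. Put
\[
v_0(x):=\frac{f(-4/x)}x=\frac{2(x-2)}{x^2}\,e^{4/x-2}\,{\bf 1}(x\notin[0,2]).
\]
This function is smooth except at $x=2$, where its derivative jumps by $1/2$.
Away from that point its derivatives are integrable.

Let $\chi\ge0$ be smooth, unimodal and supported in $[-1,1]$, with maximum
$\chi(0)=1$. For small $w>0$ let
$v(x):=\int v_0(x/u)\,\chi((u-1)/w)\,du$. This is the function (\ref{eq:v}) with
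$h(t)=(t/16)\chi((t-4)/(4w))$, so it is smooth and satisfies (\ref{eq:null}).
The second derivative of $v_0(\cdot/u)$ has an atom of mass $1/(2u)$ at $2u$.
Separating its contribution, we find
\[
d(x)=\frac{\chi(x/(2w))}{2(x+2)}+e(x).
\]
Here $e$ is an integral, over an interval of length $2w$, of functions that
vanish at infinity and have uniformly bounded variation. Hence
$d(0)=1/4+O(w)$ and $\|d'\|_1=1/2+O(w)$.

The densities $f_1(x):=2(d')_-(-x)/\|d'\|_1$ and $f_2(x):=2(d')_+(-x)/\|d'\|_1$
satisfy $F_1(-x)-F_2(-x)=2d(x)/\|d'\|_1$. By (\ref{eq:diff}) they have the same
curve, and $F_1(0)-F_2(0)=1-O(w)$. \qed

\subsection{Proof of Proposition \ref{pr:pol}}
The estimator has the form (\ref{eq:lin}), with $\sum_lw_ls_l^j=\rho_j$ for
$j<M$. Therefore $[K_w]_j=[1/\phi]_j$ for $j<M$.

In case (a), $\rho_j=0$ for $j>\beta$. Each $\hat\gamma_j$ is $\lambda^j$ times
a fixed combination of the $\hat G(s_l)$, so $\sum|w_l|\le C\lambda^\beta$. By
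Taylor's formula $K_w$ satisfies (\ref{eq:K}), and the bias is bounded by
(\ref{eq:bias2}). The sum $\sum_lw_l{\bf 1}(Y+s_l\epsilon^*\le0)$ equals
${\bf 1}(Y\le0)$ unless $|Y|\le M|\epsilon^*|/\lambda$. This event has
probability at most $C/\lambda$, so the variance of the estimator is at most
$C\lambda^{2\beta-1}/n$ for every $B$. This proves (a).

In case (b) the weights are fixed, so the variance is at most $C/n$. Also
$|K_w(\sigma\omega)\phi(\sigma\omega)-1|\le C\min(1,\sigma\omega)^M$. The
computation (\ref{eq:bias2}), with $1/\sigma$ in place of $\lambda$, bounds the
bias by $C\sigma^{\alpha+1/2}$. \qed

\section*{References}
\begin{small}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Carroll, R. J., K\"uchenhoff, H., Lombard, F. and Stefanski, L. A. (1996).
Asymptotics for the SIMEX estimator in nonlinear measurement error models.
\emph{J. Amer. Statist. Assoc.} 91, 242--250.
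\item Cook, J. R. and Stefanski, L. A. (1994). Simulation-extrapolation
estimation in parametric measurement error models. \emph{J. Amer. Statist.
Assoc.} 89, 1314--1328.
\item Dattner, I., Goldenshluger, A. and Juditsky, A. (2011). On deconvolution
of distribution functions. \emph{Ann. Statist.} 39, 2477--2501.
\item Dattner, I. and Reiser, B. (2013). Estimation of distribution functions in
measurement error models. \emph{J. Statist. Plann. Inference} 143, 479--493;
arXiv:1009.2522.
\item Fan, J. (1991). On the optimal rates of convergence for nonparametric
deconvolution problems. \emph{Ann. Statist.} 19, 1257--1272.
\item Flajolet, P. and Odlyzko, A. (1990). Singularity analysis of generating
functions. \emph{SIAM J. Discrete Math.} 3, 216--240.
\item Gil-Pelaez, J. (1951). Note on the inversion theorem. \emph{Biometrika}
38, 481--482.
\item H\"ormander, L. (1983). \emph{The Analysis of Linear Partial Differential
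Operators I}. Springer.
\item Jochmans, K. and Weidner, M. (2018). Inference on a distribution from
noisy draws. arXiv:1803.04991.
\item Kaiser, H. (2025). Deconvolution of distribution functions without
integral transforms. arXiv:2510.25916.
\item Koul, H. L. and Song, W. (2014). Simulation extrapolation estimation in
parametric models with Laplace measurement error. \emph{Electron. J. Statist.}
8, 1973--1995.
\item Lukacs, E. (1968). Contributions to a problem of D. van Dantzig.
\emph{Theory Probab. Appl.} 13, 116--127.
\item Mynbaev, K., Martins-Filho, C. and Brown, C. (2026). Estimation of
distribution functions, their jumps and interval probabilities under measurement
error. arXiv:2608.13152.
\item Spicker, D., Wallace, M. and Yi, G. (2021). Nonparametric simulation
extrapolation for measurement error models. arXiv:2111.02863.
\item Staudenmayer, J. and Ruppert, D. (2004). Local polynomial regression and
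simulation-extrapolation. \emph{J. Roy. Statist. Soc.} B 66, 17--30.
\item Stefanski, L. A. and Bay, J. M. (1996). Simulation extrapolation
deconvolution of finite population cumulative distribution function estimators.
\emph{Biometrika} 83, 407--417.
\item Stefanski, L. A. and Cook, J. R. (1995). Simulation-extrapolation: the
measurement error jackknife. \emph{J. Amer. Statist. Assoc.} 90, 1247--1256.
\item Wang, X.-F., Sun, J. and Fan, Z. (2009). Deconvolution density estimation
with heteroscedastic errors using SIMEX. arXiv:0902.2117.
\item Wiener, N. (1932). Tauberian theorems. \emph{Ann. of Math.} 33, 1--100.
\end{list}
\end{small}
\end{document}
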